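# Pooled Conformal Novelty Detection under Heterogeneous Nulls: Sharp FDR Bounds and Exact Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study novelty detection when the data come in groups with different null distributions and the calibration scores of all groups are pooled. We determine, to within an additive $O(\alpha)$, the worst-case false discovery rate (FDR) at nominal level $\alpha$ of two rules: weighted conformal pooling, and the competition rule of Lee, Barber, Samworth and Ren. For both it is $\alpha(\log\frac1\alpha-\log\log\frac e\alpha+O(1))$, however many hypotheses are tested. The previous bound for the competition rule can grow logarithmically with that number. When the groups have the same proportions in the calibration and test samples, ordinary conformal $p$-values inflate the FDR by at most a universal constant. We also give a deterministic modification of both rules whose FDR is at most $\alpha$ for all group sizes, and conditions under which it gives up only a bounded number of discoveries.

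## I. Introduction

Conformal novelty detection ranks each test score against the scores of known nulls, called controls, and passes the ranks to the Benjamini–Hochberg (BH) procedure [1]. This controls the FDR in finite samples, even with learned scores, provided that the controls and the null test points are jointly exchangeable [2], [3].

Data collected from many sites, devices or matched sets are usually exchangeable only within each group. A group may hold too few controls to produce a small $p$-value, so controls are often pooled across groups, as has long been done with permutation statistics in genomics [4]. The pooled scores are not exchangeable, and the standard guarantee is lost.

Guarantees are available when every group has a single test point. If all groups have equally many controls, Selective SeqStep+ controls the FDR exactly [5]. Barber and Samworth [6] obtain the bound $1.93\alpha$ by adding the test scores to the reference pool, but that rule rejects nothing when each group has fewer than $1/\alpha-1$ controls. The closest work is that of Lee, Barber, Samworth and Ren [7], who extend Selective SeqStep+ to unequal numbers of controls. Their bound can be of order $\alpha\log m$ for $m$ hypotheses, which leaves open whether the inflation really grows with $m$.

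In the related covariate-shift model, BH with weighted conformal $p$-values can exceed its level [9]. Exact control in that model and in hierarchical models has been obtained by pruning the rejections [8] or by passing to e-values [10].

In this work, we find the worst-case FDR up to an additive $O(\alpha)$, as a function of the level, the smallest number of controls and the number of distinct group sizes. It does not grow with $m$, although its ratio to $\alpha$ is unbounded as $\alpha\to0$. The upper bound extends to pooling with any number of test points per group. We then introduce *backtracking BH*, which removes the inflation without randomization and without lowering the level.

Several ingredients come from earlier work. Treating a single false discovery separately follows [11], and a bound of order $\alpha\log(1/\alpha)$ for valid null $p$-values appears in [12]. We use the reverse supermartingale of [5] and a swapping argument in the style of [13]. Our procedure resembles a step-up-down test [14], with a stability check in the spirit of propose-test-release [15].

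## II. Background

### A. Problem Statement: Pooling across Heterogeneous Groups

There are $K$ groups. Group $k$ has $m_k\ge1$ test scores and $n_k\ge1$ control scores, and large scores suggest novelty. A fixed, unknown set of $m_k^0$ of its test points are null. Put $m=\sum_k m_k$ and $n=\sum_k n_k$.

The false discovery proportion (FDP) is the fraction of rejected test points that are null, with $0/0=0$, and the FDR is its expectation. For a level $\alpha\in(0,1)$ we ask two questions.

1. **Worst case:** How large can the FDR of the pooled rules be?
2. **Exact control:** Can a deterministic rule attain $\mathrm{FDR}\le\alpha$ and keep almost all of their discoveries?

### B. Notation

Each group has a fixed weight $w_k\ge m_k/n_k$, with equality by default. Let $c=\max_k w_k$, and let $L$ be the number of distinct weights. We use two lists, both sorted by decreasing score:

- the *pooled list* contains all $m+n$ scores;
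- the *competition list*, defined when every $m_k=1$, contains the largest score of each group.

Position $i$ inherits the weight $w(i)$ of its group. Among the first $t$ positions, let $R(t)$ be the number of tests, $V(t)$ the number of null tests, and $D(t)$ the total weight of the controls. We say that depth $t$ *passes* if

$$c+D(t)\le\alpha R(t). \tag{1}$$

Let $T$ be the largest passing depth, with $T=0$ if there is none.

For $x\in(0,1]$ and an integer $d\ge1$, put $\varphi_d(x)=d(1-x^{1/d})$, and put $\varphi_0=0$. This function is nonincreasing in $x$ and nondecreasing in $d$, and it tends to $\log(1/x)$ as $d\to\infty$. Define

$$a=\min\{1,\max(\alpha,c)\},\qquad \ell=\log(e/a),\qquad b=a\ell\le1,\qquad \Phi=\varphi_{L-1}(b).$$

#### Data Assumptions

**Assumption 1 (Within-Group Exchangeability).** For each $k$, permuting the control scores and null test scores of group $k$ among themselves leaves the joint law of all scores unchanged.

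**Assumption 2 (No Ties).** The scores are almost surely distinct.

**Remark 1.** Both assumptions are in force throughout. Nothing relates the null distributions of different groups. As in [3], scores may be learned, provided that training uses each group's tests and controls only through their unordered union.

Call a position *free* if it does not hold a non-null test. Let $\mathcal F$ be generated by the non-null test scores and, for each group, the unordered set of its other scores.

**Lemma 1 (Conditional Law of the Labels).** The group of every position, and whether the position is free, are determined by $\mathcal F$. Given $\mathcal F$, the null tests of group $k$ occupy a uniformly random $m_k^0$-subset of its free positions in the pooled list, independently across groups.

*Proof.* The law is invariant under the product of the $K$ permutation groups. Without ties, it is therefore uniform on each orbit. ∎

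A free position of the competition list is the first free position of its group in the pooled list. In either list, a free position of group $k$ thus holds a test with conditional probability

$$p_k=\frac{m_k^0}{m_k^0+n_k}\le w_k.$$

### C. Baselines

*1) Baseline 1: Local Calibration.* Each test is ranked against its own controls only. The resulting $p$-values are valid but are at least $1/(n_k+1)$. BH rejects nothing if all of these lower bounds exceed $\alpha$.

*2) Baseline 2: Pooled Rule.* Reject the tests in the first $T$ positions of the pooled list. With equal weights this is, after rescaling the level, BH applied to the ordinary conformal $p$-values

$$\frac{1+\#\{\text{controls, from any group, above the test score}\}}{n+1}. \tag{2}$$

*3) Baseline 3: Competition Rule.* Reject the tests in the first $T$ positions of the competition list. With default weights, this is the rule of [7] with its default offset $c=1/n_{\min}$, where $n_{\min}=\min_k n_k$. Theorem 5 of [7] gives

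$$\mathrm{FDR}\le\alpha\min\{\mathfrak h_\Lambda,C\},\qquad \Lambda=\sum_k\frac{n_{\min}}{n_k+1},\qquad C=\sum_k\frac1{\#\{j:n_j=n_k\}+n_k/n_{\min}-1}, \tag{3}$$

where $\mathfrak h$ is the harmonic number extended to real arguments.

## III. Methods

Relabeling one control as a test moves $T$ by an amount that depends on the control's weight and position. Different null tests can therefore trigger very different thresholds, which is the source of the inflation. Backtracking BH ensures that all such relabelings lead to a common starting depth. It runs on either list and has one fixed parameter $\gamma\in(0,1)$.

### A. Step 1: Two Thresholds

Compute $T$ and the relaxed threshold

$$T^+=\max\{t\ge0: D(t)\le\alpha(R(t)+1)\}\ \ge T.$$

### B. Step 2: Backtracking Check

Check that every depth from $\lceil\gamma T\rceil$ to $\lceil\gamma T^+\rceil$ passes. If one fails, set $\tau=0$ and reject nothing. This includes the case $T=0$, since depth $0$ fails.

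### C. Step 3: Stepping Down

Otherwise the checked depths lie in one *run*, meaning a maximal interval of passing depths. Let $\tau$ be the last depth of this run. Reject the tests in the first $\tau$ positions.

### D. Theoretical Guarantees

We first analyze the baselines, splitting the FDR according to the number of false discoveries.

**Lemma 2 (One False Discovery).** For Baselines 2 and 3,
$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{V(T)=1\}]\le\alpha(\Phi+1.46).$$

**Lemma 3 (Several False Discoveries).** The expectation
$$\mathbb E\left[\frac{V(T)\,\mathbf 1\{V(T)\ge2\}}{c+D(T)}\right]$$
is at most $2+\log4$ for the competition list and at most $4+\log4$ for the pooled list.

The proofs are in Appendices A and B.

**Theorem 1 (Upper Bound).** The competition rule has $\mathrm{FDR}\le\alpha(\Phi+5)$. The pooled rule has $\mathrm{FDR}\le\alpha(\Phi+7)$.

*Proof.* By (1), $\mathrm{FDP}\le\alpha V(T)/(c+D(T))$. Add the bounds of Lemmas 2 and 3. ∎

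**Corollary 1 (Ordinary Conformal $p$-Values).** BH at level $\alpha$ applied to (2) satisfies
$$\mathrm{FDR}\le7\kappa\alpha,\qquad \kappa=\max_k\frac{m_k/m}{n_k/(n+1)}.$$
If $m_k/n_k$ is the same in all groups, then $\kappa=1+1/n$.

*Proof.* We may assume $\kappa\alpha<1$. Give every group the weight $\max_k m_k/n_k$, so that $L=1$ and $\Phi=0$. The procedure is then the pooled rule at level $\kappa\alpha$. ∎

**Theorem 2 (Matching Lower Bound).** Fix $\alpha\in(0,1)$ and integers $N,L\ge1$, and compute $\Phi$ with $c=1/N$. There is an instance with all $m_k=1$, default weights, $n_{\min}=N$ and at most $L$ distinct values of $n_k$, in which both Baselines 2 and 3 have
$$\mathrm{FDR}\ge\alpha(\Phi-8).$$

The proof is in Appendix C. The quantity $\Phi$ is largest when $c\le\alpha$ and $L\to\infty$. Hence, for both rules,

$$\sup\mathrm{FDR}=\alpha\Big(\log\frac1\alpha-\log\log\frac e\alpha+O(1)\Big).$$

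**Remark 2.** The additive constants are not optimized. For the competition rule with $c=1$, Appendix B gives the better bound $1.93\alpha$.

We now turn to backtracking BH.

**Theorem 3 (Exact FDR Control).** On either list, for all group sizes and every $\gamma\in(0,1)$, backtracking BH has $\mathrm{FDR}\le\alpha$.

Relative to the baseline on the same list, the procedure gives up $R(T)-R(\tau)$ discoveries.

**Theorem 4 (Cost of Exact Control).**

(a) Let the list length $M$ tend to infinity, with $\alpha,\gamma$ fixed and $c$ bounded. Suppose that $[\alpha R(\lfloor uM\rfloor)-D(\lfloor uM\rfloor)]/M$ converges in probability, uniformly on $[0,1]$, to a continuous function $g(u)$. Suppose that for some $u_*\in(0,1)$ we have $g>0$ on $[\gamma u_*,u_*)$ and $g<0$ on $(u_*,1]$. Then $R(\tau)/R(T)\to1$ in probability.

(b) Condition on the sequence of weights, and fix $\delta\in(0,1)$, $z>0$ and depths $1\le t_0\le t_1$ with
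$$\gamma t_1\ge t_0,\qquad (1-\gamma)t_1\ge1+\frac{z(\alpha+c)}{\min\{\alpha,\min_k w_k\}}.$$
Suppose that for every $i>t_0$, the odds that position $i$ holds a test, given the earlier test/control labels, are at most $(1-\delta)w(i)/\alpha$. Then
$$\mathbb P\big(\text{all depths in }[t_0,t_1]\text{ pass, and }R(T)-R(\tau)>(1+c/\alpha)z\big)\le2e^{-\delta^2z/8}.$$

The proofs are in Appendices D and E.

**Remark 3.** Part (b) is intended for competitions between independent groups. There its hypothesis says that, beyond depth $t_0$, the local counterpart of the estimate $D/R$ is at least $\alpha/(1-\delta)$. The resulting loss does not depend on $m$. Outside the conditions of Theorem 4, for instance with very few discoveries, the procedure can return nothing when the baseline makes rejections.

## IV. Numerical Examples

All values in this section are computed directly, without simulation.

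### A. A Small Instance

Take $\alpha=0.05$ and six competitions, ranked as follows: a null with 10 controls, two non-nulls, a null with 7 controls, and two more non-nulls. Each non-null has 7 controls and wins its competition, so $c=1/7$. Take $\gamma=0.9$.

| Winners of the two null groups | Probability | Baseline 3 (rejections, FDP) | Backtracking BH (rejections, FDP) |
|---|---|---|---|
| test, control | 7/88 | 3, 1/3 | 0, 0 |
| control, test | 10/88 | 5, 1/5 | 5, 1/5 |
| test, test | 1/88 | 6, 1/3 | 6, 1/3 |
| control, control | 70/88 | 0, 0 | 0, 0 |

The competition rule has FDR $7/132>0.05$. Backtracking BH has FDR $7/264$.

### B. Many Group Sizes

Let each of the sizes $1,\dots,q$ occur $q$ times, so that $m=q^2$. The inflation factor in (3) is about $6.6$ at $m=10^4$ and $9.4$ at $m=10^6$, and it diverges with $m$. Remark 2 gives $1.93$ for every $m$.

## Appendix A: Proof of Lemma 2

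Condition on $\mathcal F$. Among the first $t$ positions, let $R_1(t)$ count the non-null tests and let $W(t)$ be the total weight of the free positions. For each weight value $u$, define

$$t_u=\max\{t: c+W(t)-u\le\alpha(R_1(t)+1)\},\qquad x_u=\alpha(R_1(t_u)+1),$$

with $t_u=0$ if the set is empty. The defining inequality is (1) when exactly one null test, of weight $u$, lies in the first $t$ positions. Call a free position $i$ *eligible* if $i\le t_{w(i)}$.

If an eligible position of weight $u$ holds a null test, then $t_u$ passes, because further null tests only increase $R$ and decrease $D$. Hence $T\ge t_u$ and that test is rejected.

Conversely, suppose that $V(T)=1$ and the rejected null has weight $u$. Then $T\le t_u$, so its position is eligible and $T=t_u$. Moreover $\mathrm{FDP}=\alpha/x_u$, and no other eligible position holds a test.

Let $h_u$ be the expected number of tests in eligible positions of weight $u$. Discard the weights with $h_u=0$; if none remain, there is nothing to prove. Number the rest $1,\dots,J$ in nondecreasing order of $t_u$. Put $H_j=h_1+\dots+h_j$ and $H=H_J$.

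For a retained weight, $W(t_u)\ge u$ and $c\ge u$, so $x_u\ge\max\{\alpha,c,W(t_u)\}$. Since $p_k\le w_k$, we also have $H_j\le W(t_j)$. Therefore

$$x_j\ge y_j:=\max\{H_j,a\}.$$

A group with $r$ eligible positions has no test in them with probability at most $(1-p_k)^r\le e^{-p_kr}$. Groups of different weights are independent, and

$$e^{-(H-h_j)}\le\frac1{1+H-h_j}\le\frac{1+h_j}{1+H}.$$

Using $h_j\le x_j$, we obtain

$$\frac1\alpha\,\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{V(T)=1\}\mid\mathcal F]\le\sum_j\frac{h_j}{x_j}e^{-(H-h_j)}\le\frac{H+\sum_j h_j/y_j}{1+H}.$$

The sequence $y_j$ is nondecreasing and $H_j\le y_j$. Summation by parts and the AM–GM inequality give

$$\sum_j\frac{h_j}{y_j}\le1+\sum_{j=2}^J\Big(1-\frac{y_{j-1}}{y_j}\Big)\le1+\psi,\qquad \psi:=\varphi_{L-1}\Big(\frac a{\max\{H,a\}}\Big).$$

It remains to show that $\psi/(1+H)\le\Phi+0.46$. If $L=1$ or $H\le1/\ell$, then $\psi\le\Phi$. Otherwise put $d=L-1$ and $s=b^{1/d}\le1$. Then $H>a$ and

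$$\psi-\Phi=ds\big(1-(H\ell)^{-1/d}\big)\le s\log(H\ell)\le sH\ell/e,$$

$$\Phi=d(1-s)\ge s\log(1/b)=s(\ell-1-\log\ell).$$

Combining these and maximizing over $\ell$,

$$\psi-(1+H)\Phi\le sH\big(1+\log\ell-(1-1/e)\ell\big)\le H\log\frac e{e-1}<0.46H.\qquad∎$$

## Appendix B: Proof of Lemma 3

We thin the labels, for the analysis only, so that they become i.i.d.

*Thinning.* Condition on $\mathcal F$ and scan the free positions in order. On reaching a position of group $k$, let $m'$ and $n'$ be the numbers of its null tests and controls not yet seen. By Lemma 1, the position holds a test with probability $m'/(m'+n')$.

Using fresh randomness, keep a test with probability $n'/n_k$, and keep a control with probability $m'/(cn_k)\le w_k/c$. Given the past, the probabilities of a kept test and of a kept control are

$$\frac{m'n'}{(m'+n')n_k}\qquad\text{and}\qquad\frac1c\cdot\frac{m'n'}{(m'+n')n_k}.$$

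The first is always $c$ times the second. After the list ends, continue with independent labels that are tests with probability $\pi=c/(1+c)$. Each successive kept label is then a test with conditional probability $\pi$, so the kept labels are i.i.d.

Let $A_i$ and $F_i=i-A_i$ count the tests and controls among the first $i$ kept labels, and put

$$Y=\sup_i\frac{A_i\mathbf 1\{A_i\ge2\}}{c(1+F_i)}.$$

*Comparison.* Let $\omega$ denote the original data, and write $V=V(T)$ and $D=D(T)$. Let $V^\circ$ and $C^\circ$ count the kept tests and controls in the first $T$ positions. Given $\omega$, these two counts are independent, and $c\,\mathbb E[C^\circ\mid\omega]\le D$.

Let $C_k$ count the controls of group $k$ in the first $T$ positions. A null test of that group in those positions is dropped with probability at most $C_k/n_k$. Hence

$$\mathbb E[V-V^\circ\mid\omega]\le\sum_k m_kC_k/n_k\le D.$$

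We also have $V\mathbf 1\{V\ge2\}\le V^\circ\mathbf 1\{V^\circ\ge2\}+2(V-V^\circ)$. By Jensen's inequality and conditional independence,

$$\frac{V\mathbf 1\{V\ge2\}}{c+D}\le\mathbb E\left[\frac{V^\circ\mathbf 1\{V^\circ\ge2\}}{c(1+C^\circ)}\,\Big|\,\omega\right]+2\le\mathbb E[Y\mid\omega]+2.$$

In the competition list $n'=n_k$ at every step, so $V^\circ=V$ and the term $2$ is absent.

*The i.i.d. sequence.* For $r\in\{1,2\}$, let $Z_i^{(r)}=\binom i{A_i-r}\big/\binom i{A_i}$, where binomial coefficients vanish outside their range. Thus

$$Z_i^{(1)}=\frac{A_i}{F_i+1},\qquad Z_i^{(2)}=\frac{A_i(A_i-1)}{(F_i+1)(F_i+2)}.$$

Given $A_i=v$ and all later counts, $A_{i-1}$ equals $v'\in\{v-1,v\}$ with probability $\binom{i-1}{v'}/\binom iv$. By Pascal's rule, $Z^{(r)}$ is a supermartingale in reversed time. Its mean is

$$\sum_{v=0}^i\binom i{v-r}\pi^v(1-\pi)^{i-v}\le c^r.$$

The maximal inequality, applied on increasing finite horizons, gives $\mathbb P(\sup_iZ_i^{(r)}>c^ry)\le1/y$. When $A_i\ge2$ we have $(Z_i^{(1)})^2\le4Z_i^{(2)}$. Consequently

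$$\mathbb P(Y>y)\le\min\{1,\,1/y,\,4/y^2\},$$

and integration gives $\mathbb EY\le2+\log4$. ∎

For Remark 2, take the competition list with $c=1$. The same comparison without the indicators gives $\mathrm{FDR}\le\alpha\,\mathbb E\sup_iA_i/(1+F_i)$ for fair coin flips. Katsevich and Sabatti [16] prove that this expectation is at most $1.93$.

## Appendix C: Proof of Theorem 2

We may assume $\Phi>8$. Then $d=L-1\ge1$, $\ell>8$ and $\alpha<1/2$.

*A sequence of scales.* Put $y=\log(1/b)/d$, so that $\Phi=d(1-e^{-y})$. Define $s_0=1$ and $s_j=\lfloor e^{y/2}s_{j-1}\rfloor+1$. Let $J$ be the last index with $s_J^2\le1/b$. Since $s_j^2\ge e^{jy}$, we have $J\le d$. We claim that

$$\sum_{j=1}^J\frac{s_j^2-s_{j-1}^2-1}{s_j^2}\ge\Phi-6. \tag{4}$$

Let $y_j=2\log(s_j/s_{j-1})$. Then
$$0<y_j-y\le2\log\frac{s_j}{s_j-1}\le\frac4{s_j}.$$
The function $(1-e^{-x})/x=\int_0^1e^{-xu}\,du$ is $\frac12$-Lipschitz on $(0,\infty)$, so

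$$1-\frac{s_{j-1}^2}{s_j^2}=1-e^{-y_j}\ge y_j\,\frac{1-e^{-y}}y-\frac{2y_j}{s_j}.$$

Now $\sum_{j\le J+1}y_j\ge dy$ and $\sum_j2y_j/s_j\le4\int_1^\infty s^{-2}\,ds=4$. The left-hand sides for $j\le J+1$ therefore sum to at least $\Phi-4$. Dropping the last term costs at most $1$, and $\sum_{j\ge1}s_j^{-2}<1$. This proves (4), and in particular $J\ge1$.

*The competition list.* Put $r_j=\lceil a/\alpha\rceil s_j^2$ and $x_j=\alpha r_j$. Then $c\le x_0\le2a$ and $x_J\le2/\ell$.

For $1\le j\le J$ let $u_j=1/(N+J-j)$, so that $u_1<\dots<u_J=c$. Choose $u_0$, the reciprocal of an integer, so small that $u_0\le u_j-u_{j-1}$ for all $1\le j\le J$. These are $J+1\le L$ weights.

Build the list from the top in stages $j=1,\dots,J$:

1. Append as many null groups of weight $u_j$ as possible while keeping the total weight of all null groups at most $x_j-c+u_j$. Call these the *main* groups of stage $j$.
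2. Append as many null groups of weight $u_0$ as possible under the same constraint.
3. Append non-null groups, each having $N$ controls and won by its test, until there are $r_j-1$ non-null groups in all.

Let $W_j$ be the total null weight after stage $j$, with $W_0=0$. By construction,

$$u_{j-1}<c+W_j-x_j\le u_j. \tag{5}$$

In particular $W_j\le x_j$. The main groups of stage $j$ have total weight at least

$$x_j-c-W_{j-1}\ge x_0(s_j^2-s_{j-1}^2-1).$$

*The scores.* Fix distinct numerical values, ordered as follows. The group maxima come first, in the order just described. All controls of the non-null groups come next. The remaining values of the null groups come last, one group after another. Each null group independently assigns its values to its test and controls uniformly at random. Assumptions 1 and 2 hold.

*The competition rule.* Consider the event that exactly one null group is won by its test, and that this is a specified main group of stage $j$. Its probability is

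$$u_j\prod_{k\text{ null}}(1+w_k)^{-1}\ge u_je^{-W_J}\ge u_j(1-2/\ell).$$

On this event, at the end of stage $j'\ge j$ we have $R=r_{j'}$ and $D=W_{j'}-u_j$. By (5), this depth passes for $j'=j$ and fails for $j'>j$.

Any depth with $R>r_j$ has its last test in some stage $j'>j$. At that depth $R\le r_{j'}$ and $D\ge W_{j'}-u_j$, so it also fails. Thus $\mathrm{FDP}=1/r_j=\alpha/(x_0s_j^2)$.

Summing over these disjoint events, and using (4) and $\Phi\le\ell$, gives

$$\mathrm{FDR}\ge\alpha(1-2/\ell)(\Phi-6)\ge\alpha(\Phi-8).$$

*The pooled rule.* It has the same rejections on these events. The pooled list begins with the competition list, and its second segment adds only controls. In the third segment, after $g$ null groups have been completed,
$$D\ge r_J-1+g,\qquad R\le r_J+g+1.$$
Since $r_J\ge4$ and $\alpha<1/2$, no such depth passes. ∎

## Appendix D: Proof of Theorem 3

Swap the score of a null test in group $k$ with that of one of its $n_k$ controls, and use primes for the swapped data. By Assumption 1, the swap preserves the law. The test is rejected after the swap exactly when the control originally occupied a list position $i\le\tau'$. Call such a swap *effective*. Averaging over the controls gives

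$$\mathrm{FDR}=\mathbb E\sum_{\text{effective swaps}}\frac1{n_kR'(\tau')}. \tag{6}$$

The coefficients $1/n_k$ attached to one control position $i$ sum to at most $m_k/n_k\le w(i)$. We show that the sum in (6) is at most $\alpha$ for every data set. We may assume that some swap is effective.

A swap at position $i$ turns that position into a test. It also turns at most one other position, of the same weight, into a control. Hence

$$\begin{aligned}
&R'(t)\le R(t)\ \text{ and }\ D'(t)\ge D(t)&&\text{for }t<i,\\
&(R'(t),D'(t))\in\{(R(t),D(t)),\ (R(t)+1,\,D(t)-w(i))\}&&\text{for }t\ge i.
\end{aligned} \tag{7}$$

*A common starting depth.* Let $\lambda=\lceil\gamma T^+\rceil$, computed from the original data. For an effective swap, $T'\ge\tau'\ge i$. By (7),

$$D(T')\le c+D'(T')\le\alpha R'(T')\le\alpha(R(T')+1),$$

so $T^+\ge T'\ge i$. Applying (7) at $T^+$ gives $(T^+)'\ge T^+$. Thus $\lambda$ lies in the interval checked in Step 2 for the swapped data. It follows that $\lambda$ passes after the swap, and that $\tau'$ is the end of the run containing $\lambda$.

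*Case 1: $\lambda$ fails in the original list.* By (7), every effective swap has $i\le\lambda$, $R'(\lambda)=R(\lambda)+1$ and $D'(\lambda)=D(\lambda)-w(i)$. Since $\lambda$ passes after the swap,

$$\alpha R'(\tau')\ge\alpha R'(\lambda)\ge c+D(\lambda)-w(i)\ge D(\lambda).$$

The control positions involved have total weight at most $D(\lambda)$. The sum in (6) is therefore at most $\alpha$.

*Case 2: $\lambda$ passes in the original list.* Let $\rho$ be the end of its run, and consider an effective swap.

If $i>\rho+1$, then by (7) depth $\rho+1$ also fails after the swap. This gives $\tau'\le\rho<i$, a contradiction. So $i\le\rho+1$, and the control positions involved have total weight at most $D(\rho)+c\le\alpha R(\rho)$.

If $\tau'<\rho$, then depth $\tau'+1$ exceeds $i$ and passes in the original list. By (7) it passes after the swap, contradicting the definition of $\tau'$. So $\tau'\ge\rho$, and $R'(\tau')\ge R(\tau')\ge R(\rho)$.

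The sum in (6) is again at most $\alpha$. ∎

## Appendix E: Proof of Theorem 4

(a) Uniform convergence and the sign conditions give $T/M\to u_*$ and $T^+/M\to u_*$ in probability. For all small $\eta>0$, the function $g$ is positive on $[\gamma u_*-\eta,\,u_*-\eta]$. With probability tending to one, all the corresponding depths pass and include the interval checked in Step 2. Thus $\tau/M\to u_*$, and

$$0\le R(T)-R(\tau)\le T-\tau=o_{\mathbb P}(M).$$

Finally, $\alpha R(T)\ge Mg(\gamma u_*)/2$ with probability tending to one, which proves the claim.

(b) Put $\beta=\alpha+c$. Suppose that all depths in $[t_0,t_1]$ pass, and let $\rho\ge t_1$ be the end of their run. If $\rho$ is the end of the list, then $\tau=T$. Otherwise $\rho+1$ is a stopping time for the labels, and that position holds a control. For $t\ge\rho+1$ define

$$X_t=\frac{\alpha(R(t)-R(\rho+1))}\beta,\qquad Y_t=\frac{D(t)-D(\rho+1)}\beta.$$

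Let $\theta_1=\delta/2$ and $\theta_2=\theta_1(1-\delta/2)$. Since $1-\delta\le(1-\delta/2)(1-\delta/4)^2$,

$$(1-\delta)(e^{\theta_1}-1)\le\frac{(1-\delta)\theta_1}{1-\delta/4}\le\theta_2(1-\delta/4)\le1-e^{-\theta_2}.$$

At a position of weight $w$ with conditional odds $o\le(1-\delta)w/\alpha$, convexity then gives

$$o\,(e^{\theta_1\alpha/\beta}-1)\le\frac w\beta(1-e^{-\theta_2})\le1-e^{-\theta_2w/\beta}.$$

Hence $\exp(\theta_1X_t-\theta_2Y_t)$ is a supermartingale started at $1$.

If $T^+>\rho+1$, then $X_{T^+}-Y_{T^+}>-1$, by the definition of $T^+$ and the failure of depth $\rho+1$. Therefore

$$\theta_1X_{T^+}-\theta_2Y_{T^+}\ge\frac{\delta^2}8(X_{T^+}+Y_{T^+})-\frac\delta2.$$

By the maximal inequality, outside an event of probability at most $e^{\delta/2-\delta^2z/8}\le2e^{-\delta^2z/8}$, either $T^+\le\rho+1$ or $X_{T^+}+Y_{T^+}<z$. In both cases

$$T^+-\rho\le1+\frac{z\beta}{\min\{\alpha,\min_kw_k\}}\le(1-\gamma)\rho.$$

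It follows that $t_0\le\lceil\gamma T\rceil\le\lceil\gamma T^+\rceil\le\rho$, so $\tau=\rho$. Finally,
$$R(T)-R(\tau)\le R(T^+)-R(\rho)\le\beta z/\alpha.\qquad∎$$
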